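\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Sym}{Sym}

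\title{Phase Retrieval with Unknown Semi-algebraic and ReLU Neural Network Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniqueness theorems for Fourier phase retrieval assume that the prior on the signal is known. A generative prior has to be learned, and often there are no signals with known phases to learn it from. We prove that the prior can be identified from the Fourier magnitudes of its own signals. Let the prior be a generic linear image in $\R^N$ of any semi-algebraic set of dimension $M$, where $3\le M\le N/2$. Among all $M$-dimensional semi-algebraic sets that produce its power spectra, the prior has the smallest degree. Every other minimizer has the same top-dimensional irreducible components, each up to a fixed rotation or reflection of every Fourier coefficient. If $M\le N/2-1$ and the minimizer is connected in codimension one, a single such transformation serves for all components. This applies to ReLU networks with a generic last layer and to sparse signals in a generic dictionary. For generic signals in an unknown generic subspace, we determine the necessary and sufficient number of power spectra to within one; it is at most $3M$ once $N\ge 4M$. We also extend the identification theorem to second moments in cryo-EM with sufficiently many radial shells.
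\end{abstract}

\section{Introduction}

The \emph{phase retrieval problem} asks for a signal $x\in\R^N$ given its power spectrum. The power spectrum consists of only about $N/2$ numbers, so prior information is needed. Bendory, Dym, Edidin and Suresh~\cite{BDES1} showed that almost any prior of low enough dimension will do. If $\M$ is a semi-algebraic set of dimension $M\le N/2$ and $A$ is a generic matrix, then a generic signal in $A\cdot\M$ is determined up to sign by its power spectrum. Their main example is a generative model
\begin{equation}\label{eq:net}
x=A\,\Phi(z),
\end{equation}
where $\Phi$ is a ReLU network and $A$ is the last layer. The result has since been extended to arbitrary compact groups~\cite{BDES2} and complemented by stability estimates~\cite{ABDE}. See also~\cite{ES,HLV}.

In all of these theorems, the prior is given. Yet a generative model is normally trained on signals whose phases are known, and obtaining such signals is the very problem to be solved. This has led to methods that learn a dictionary or a network from the measurements themselves, both in phase retrieval~\cite{TEM,LGSB,SAJT} and in cryo-electron microscopy (cryo-EM)~\cite{Zhong}. In this paper, we ask whether power spectra contain enough information for this. Given only the power spectra of many signals from an unknown prior, can we determine the prior, and with it the signals?

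For linear measurements, the analogous question has a negative answer. One operator with a non-trivial kernel cannot identify even a line, and the sensing theorems of Tachella, Chen and Davies~\cite{TCD} therefore use several operators or a symmetry of the prior. Sechaud, Abry, Jacques and Tachella~\cite{SAJT} use shift symmetry in experiments with random phaseless measurements, and leave the theory open. That mechanism is unavailable here, because shifts do not change the power spectrum. The guarantees for low-rank phase retrieval~\cite{VNE} use a new random measurement matrix for each signal. Goucha and Gouveia~\cite{GG} study the least rank of a matrix whose entries have prescribed moduli, whereas we need uniqueness of the minimizer. We are not aware of an earlier identifiability theorem for a prior observed only through its Fourier magnitudes.

We show that the answer is positive, under the same bound $N\ge 2M$ as for a known prior, provided that $M\ge3$. Up to the symmetries of the power spectrum, the components of a generic prior form the only explanation of the data of least degree (Theorem~\ref{thm:main}). For linear priors, we find the number of power spectra needed to within one (Theorem~\ref{thm:linear}).

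\subsection{Mathematical preliminaries and notation}

Put $R=\lfloor N/2\rfloor+1$. An orthonormal real Fourier basis splits $\R^N$ into blocks $V_1\oplus\dots\oplus V_R$, one for each frequency. Of these, $\nu$ have dimension one, where $\nu=1$ for odd $N$ and $\nu=2$ for even $N$, and the rest have dimension two. The first coordinate $x[1]$ is the zero frequency. Up to normalization, the power spectrum of $x=(x^{(1)},\dots,x^{(R)})$ is
\[
P(x)=\big(\|x^{(1)}\|^2,\dots,\|x^{(R)}\|^2\big).
\]
It is invariant under the group
\[
H=\OO(V_1)\times\dots\times\OO(V_R).
\]
Hence a prior and its image under $h\in H$ have the same power spectra, and the best we can hope for is recovery up to one $h$ common to all signals. Without a prior, each signal has its own unknown $h$.

A property holds for \emph{generic} points of a semi-algebraic set if it fails only on a semi-algebraic subset of smaller dimension. For a complex variety $X\subset\C^N$, we write $X_\R=X\cap\R^N$. The facts from algebraic geometry that we use are listed in Appendix~\ref{app}.

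\begin{definition}
Let $\M$ be a semi-algebraic set of dimension $M$.
\begin{enumerate}
\item The \emph{components} of $\M$ are the $M$-dimensional irreducible components of its complex Zariski closure, where $X$ and $-X$ are regarded as the same component. The \emph{degree} $\deg\M$ is the sum of their degrees.
\item Two components $X,X'$ are \emph{adjacent} if $X\cap X'$ or $X\cap(-X')$ has dimension $M-1$. The set $\M$ is \emph{linked} if the resulting graph is connected.
\item Suppose that $\M\subset\R^N$. A semi-algebraic set $\N\subset\R^N$ \emph{fits} a component $X$ if $P(\N)\cap P(X_\R)$ has dimension $M$. It \emph{fits} $\M$ if it fits every component.
\end{enumerate}
\end{definition}

The components of the image of a ReLU network are affine subspaces, which we call its \emph{pieces}. In this case, the degree is the number of pieces. For the generic priors below, every set that produces all the power spectra of the prior fits it. Within a family with $p$ parameters, it is enough to produce $p+1$ generic power spectra from each component (Lemma~\ref{lem:sample}).

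\subsection{Main results}

In our first theorem, only the true prior is generic. The competing set $\N$ may depend on $A$ in any way.

\begin{theorem}\label{thm:main}
Let $\M\subset\R^W$ be a semi-algebraic set of dimension $M\ge3$ with components $X_1,\dots,X_J$, and let $N\ge2M$. For a generic $A\in\R^{N\times W}$, the prior $A\cdot\M$ has components $AX_1,\dots,AX_J$, and every semi-algebraic set $\N\subset\R^N$ of dimension $M$ that fits it satisfies
\[
\deg\N\ \ge\ \deg(A\cdot\M)=\deg\M .
\]
If equality holds, then:
\begin{enumerate}
\item The components of $\N$ are $h_1AX_1,\dots,h_JAX_J$ for some $h_1,\dots,h_J\in H$. For a generic $x\in A\cdot\M$ on the $i$th component, every $y\in\N$ with $P(y)=P(x)$ equals $\pm h_ix$.
\item If $N\ge2M+2$ and $\N$ is linked, then we can take $h_1=\dots=h_J$.
\end{enumerate}
\end{theorem}

Thus, neither $\M$ nor $A$ has to be known. The number $M$ is the dimension of the set of observed spectra, and the prior is selected by minimizing the degree. If $\M$ is known and only $A$ is not, then no minimization is needed, since a linear map cannot increase the degree. Remark~\ref{rem:sharp} shows that the assumptions $N\ge2M$ and $M\ge3$ and the minimality of the degree are all necessary.

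Our second theorem concerns finitely many signals in an unknown subspace. Call two tuples of signals \emph{equivalent} if $y_j=\pm hx_j$ for all $j$, with one $h\in H$ and arbitrary signs.

\begin{theorem}\label{thm:linear}
Let $M\ge3$, $N\ge2M$ and $n\ge M$, and set
\[
n_*=2M-1+\left\lceil\frac{(M-1)(M-\nu)}{R-M}\right\rceil .
\]
Let $x_1,\dots,x_n$ be generic signals in a generic $M$-dimensional subspace of $\R^N$. Consider the tuples $(y_1,\dots,y_n)$ that span a space of dimension at most $M$ and satisfy $P(y_j)=P(x_j)$ for all $j$.
\begin{enumerate}
\item If $n<n_*$, they form infinitely many equivalence classes.
\item If $n=n_*$, they form finitely many equivalence classes.
\item If $n>n_*$, they are all equivalent to $\bx=(x_1,\dots,x_n)$. Moreover, there is a constant $C$, depending on $\bx$, such that every tuple $\by$ of rank at most $M$ is within distance $C\|P(\by)-P(\bx)\|$ of a tuple equivalent to $\bx$.
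\end{enumerate}
\end{theorem}

In particular, $3M$ power spectra suffice when $N\ge4M$, and $2M+1$ suffice when $N\ge2M^2$. Even with known phases, it takes $M$ signals to determine the subspace. When $N\ge M(M+1)$ and $n\ge\binom{M+3}{4}$, the signals can also be computed in polynomial time (Proposition~\ref{prop:alg}).

\subsection{Applications}

We first consider training a network on power spectra alone. The trained network need not have the architecture of the true one.

\begin{corollary}[Deep neural networks]\label{cor:relu}
Let $\Phi$ be a ReLU network with arbitrary weights and biases, whose image has dimension $M\ge3$. Let $N\ge2M$, and let the last layer $A$ in~\eqref{eq:net} be generic. Fix a ReLU architecture $\Psi_\theta\colon\R^M\to\R^N$ with $p$ parameters. For generic $x_1,\dots,x_n\in\im(A\Phi)$, and every $\theta$ such that $P(x_j)\in P(\im\Psi_\theta)$ for all $j$, we have:
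\begin{enumerate}
\item For all but at most $p$ indices $j$, the piece of $A\Phi$ that contains $x_j$ is, up to an element of $H$, a piece of $\Psi_\theta$.
\item Suppose that each piece of $A\Phi$ contains more than $p$ of the $x_j$. Then $\Psi_\theta$ has at least as many pieces as $A\Phi$. If the numbers are equal, $\Psi_\theta$ has rank $M$ on each linear region, and $N\ge2M+2$, then there is one $h\in H$ such that, for generic $x\in\im(A\Phi)$,
\[
P(\Psi_\theta(z))=P(x)\quad\Longrightarrow\quad\Psi_\theta(z)=\pm hx .
\]
\end{enumerate}
\end{corollary}

Phase retrieval of sparse signals in a known generic basis was studied in~\cite{ES}. The next corollary shows that the basis can itself be recovered, and that it may be replaced by an overcomplete dictionary.

\begin{corollary}[Sparsity]\label{cor:dict}
Let $3\le M<W$ and $N\ge2M+2$, and let $A\in\R^{N\times W}$ be generic. Let $A'\in\R^{N\times W}$ be any matrix such that, for each $M$-sparse vector $z$, there is an $M$-sparse vector $z'$ with $P(A'z')=P(Az)$. Then, up to permuting and rescaling columns, $A'=hA$ for some $h\in H$.
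\end{corollary}

\subsection{Organization of the paper}

Section~\ref{sec:strategy} isolates the properties of a generic prior on which both theorems rely. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its corollaries, and Section~\ref{sec:linear} proves Theorem~\ref{thm:linear}. Section~\ref{sec:mra} treats multi-reference alignment and cryo-EM, and Section~\ref{sec:future} lists open questions.

\section{Common strategy for the proofs}\label{sec:strategy}

\subsection{The power spectrum over the complex numbers}

Extend $P=(P_1,\dots,P_R)$ to $\C^N$ as a polynomial map. On a two-dimensional block with coordinates $(\xi,\eta)$, we have
\begin{equation}\label{eq:factor}
P_k=u_kv_k,\qquad u_k=\xi+i\eta,\quad v_k=\xi-i\eta .
\end{equation}
At real points, $v_k=\overline{u_k}$. Each $P_k$ is a non-zero form in its own set of variables, so $P^{-1}(0)$ has codimension $R$ in $\C^N$.

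The idea is to regard the Fourier coefficient $u_k$ as a function on the prior. We show that the set of power spectra determines the prior as an abstract variety, together with the functions $P_k$ on it. If $u_k$ has an irreducible zero divisor, then~\eqref{eq:factor} is the only way to factor $P_k$. This last step is inspired by the uniqueness argument of Bruck and Sodin~\cite{BS} and Hayes~\cite{Hayes} for oversampled two-dimensional signals. There, the signal is fixed and the frequency varies. Here, the frequency is fixed and the signal varies.

For a variety $X\subset\C^N$, let $\overline X\subset\PP^N$ be its projective closure. We denote the extra homogeneous coordinate by $x_0$.

\begin{definition}
An irreducible variety $X\subset\C^N$ with Zariski dense real points is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] The forms $P_1,\dots,P_R$ have no common zero on $\overline X\cap\{x_0=0\}$.
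\item[(A2)] The map $\widehat P(x)=(x[1],P(x))$ is birational from $X$ onto its image.
\item[(A3)] For each two-dimensional block, each of the linear forms $u_k,v_k$ cuts out a reduced and irreducible divisor on the normalization of $\overline X$.
\end{enumerate}
\end{definition}

By (A1) and Fact~\ref{f:finite}, the map $P$ is finite on an admissible variety.

\subsection{Generic priors are admissible}

Part (a) of the next lemma is the complex version of the dimension count in~\cite{BDES1,DG}.

\begin{lemma}\label{lem:generic}
Let $X_1,\dots,X_J\subset\C^W$ be the components of a semi-algebraic set of dimension $M$, where $3\le M<R$. For a generic $A\in\R^{N\times W}$:
\begin{enumerate}
\item[(a)] The pairs $x,x'\in\bigcup_iX_i$ with $x\ne\pm x'$ and $P(Ax)=P(Ax')$ form a set that is empty or has dimension at most $2M-R$.
\item[(b)] Each $AX_i$ is an admissible variety with the same dimension and degree as $X_i$. The varieties $P(AX_i)$ are distinct.
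\item[(c)] Let $i\ne j$, and let $F$ be an $(M-1)$-dimensional irreducible component of $X_i\cap X_j$ or of $X_i\cap(-X_j)$. Then only the identity of $H$ fixes $AF$ pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove each claim for a general complex $A$, that is, on a non-empty Zariski open subset of $\C^{N\times W}$.

(a) Since $P$ is homogeneous, the dimension of each of its fibers is at most $\dim P^{-1}(0)=N-R$. Fix $x\ne\pm x'$. If $x,x'$ are independent, then $A\mapsto(Ax,Ax')$ is a surjective linear map, so the condition $P(Ax)=P(Ax')$ has codimension at least $R$ in $A$. Otherwise, we may assume that $x\ne0$ and $x'=\lambda x$ with $\lambda^2\ne1$. The condition then reads $P(Ax)=0$, and has codimension $R$. The triples $(x,x',A)$ therefore form a set of dimension at most $2M+NW-R$. Taking the fiber over a general $A$ gives (a).

(b) The points of $\overline{X_i}$ at infinity form a set of dimension $M-1<R$. By the same count, for a general $A$ none of them satisfies $P(Ax)=0$. Hence $[x_0:x]\mapsto[x_0:Ax]$ is a finite morphism on $\overline{X_i}$, and $AX_i$ is a closed $M$-dimensional variety that satisfies (A1).

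Since $2M-R<M$, part (a) shows that for a general $x\in X_i$,
\begin{equation}\label{eq:unique}
x'\in\textstyle\bigcup_jX_j,\quad P(Ax')=P(Ax)\quad\Longrightarrow\quad x'=\pm x .
\end{equation}
Such an $x$ lies on no $\pm X_j$ with $j\ne i$, so the varieties $P(AX_i)$ are distinct. It also satisfies $(Ax)[1]\ne0$. Thus $x\mapsto\widehat P(Ax)$ is generically injective on $X_i$, and hence birational onto its image. This proves (A2). It also shows that $\overline{X_i}\to\overline{AX_i}$ is birational, so these two varieties have the same degree and the same normalization.

Finally, $u_k\circ A$ and $v_k\circ A$ are general linear forms on $\C^W$. On the normalization of $\overline{X_i}$, the common zeros of all linear forms are the finitely many points over the origin. Away from these points, the linear forms define a map to $\PP^{W-1}$ whose image has dimension at least $M-1\ge2$. Bertini's theorem (Fact~\ref{f:bertini}) gives (A3).

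(c) There are finitely many such $F$, and they do not depend on $A$. Each spans a linear space of dimension at least $M-1\ge2$. For a general $A$, the span of $AF$ therefore projects onto every $V_k\otimes\C$. An element of $H$ that fixes $AF$ is then the identity on every block.
\end{proof}

\subsection{Reduction to finitely many power spectra}

\begin{lemma}\label{lem:sample}
Let $A\cdot\M$ be as in Theorem~\ref{thm:main}, and let $\{\N_\theta\}_{\theta\in\R^p}$ be a semi-algebraic family of subsets of $\R^N$. For generic $x_1,\dots,x_n\in A\cdot\M$, and every $\theta$ with $P(x_1),\dots,P(x_n)\in P(\N_\theta)$, at most $p$ of the $x_j$ lie on components that $\N_\theta$ does not fit.
\end{lemma}

\begin{proof}
Let $B_\theta$ be the set of $x\in A\cdot\M$ that satisfy $P(x)\in P(\N_\theta)$ and lie on a component that $\N_\theta$ does not fit. These sets form a semi-algebraic family. Since $P$ is finite on each component, $\dim B_\theta\le M-1$. The union over $\theta$ of the sets $B_\theta^{\,p+1}$ thus has dimension at most
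\[
p+(p+1)(M-1)<(p+1)M .
\]
For a generic tuple, no $p+1$ of its entries form a point of this union.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The main step is the following rigidity statement for one component.

\begin{proposition}\label{prop:rigid}
Let $X,Y\subset\C^N$ be irreducible $M$-dimensional varieties with Zariski dense real points. Suppose that $X$ is admissible and that $P(X_\R)\cap P(Y_\R)$ has dimension $M$. Then $\deg Y\ge\deg X$. If equality holds, then $Y=hX$ for some $h\in H$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a map from $Y$ to $X$.}
The equality $P(x)=P(y)$ implies $x[1]=\pm y[1]$. After replacing $Y$ by $-Y$ if necessary, the set $\widehat P(X_\R)\cap\widehat P(Y_\R)$ therefore has dimension $M$. The Zariski closures of $\widehat P(X)$ and $\widehat P(Y)$ are irreducible of dimension at most $M$, so they coincide. By (A2), we obtain a dominant rational map
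\[
\psi=(\widehat P|_X)^{-1}\circ\widehat P\colon\ Y\dashrightarrow X,\qquad P\circ\psi=P .
\]
It is defined over $\R$ and has a finite degree $e\ge1$. Choose a dense open set $U\subset X$ whose points each have $e$ preimages in $Y$.

\medskip\noindent
\textbf{Step 2: comparison of degrees.}
Let $q_1,\dots,q_M$ be general linear combinations of the quadrics
\begin{equation}\label{eq:system}
x_0^2,\ P_1,\ \dots,\ P_R .
\end{equation}
By (A1), the quadrics~\eqref{eq:system} have no common zero on $\overline X$. By Fact~\ref{f:finite}, the $q_i$ vanish at exactly $2^M\deg X$ points of $\overline X$, all of which lie in $U$. Since $P\circ\psi=P$, the $e\,2^M\deg X$ preimages of these points belong to
\[
Q=\overline Y\cap\{q_1=\dots=q_M=0\}.
\]
The quadrics~\eqref{eq:system} have no common zero on the affine variety $Y$, so $Q\cap Y$ is finite. Each of the preimages is therefore an irreducible component of $Q$. B\'ezout's inequality (Fact~\ref{f:bezout}) bounds the number of components of $Q$ by $2^M\deg Y$. It follows that $\deg Y\ge e\deg X$.

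From now on, assume that $\deg Y=\deg X$. Then $e=1$, and $Q$ has no further component. In particular, $Q$ has no point at infinity. A common zero of~\eqref{eq:system} on $\overline Y$ would be such a point, so there is none.

\medskip\noindent
\textbf{Step 3: a common normalization.}
The quadrics~\eqref{eq:system} now define finite morphisms from $\overline X$ and $\overline Y$ onto the same variety $Z\subset\PP^R$, and $\psi$ is a birational map over $Z$. By Fact~\ref{f:normal}, $\psi$ identifies the normalizations of $\overline X$ and $\overline Y$. Call this normal projective variety $\widetilde X$.

Pull back the hyperplane $x_0=0$ to $\widetilde X$, through $\overline X$ and through $\overline Y$. In both cases, twice the resulting divisor is the pullback of the first coordinate hyperplane of $\PP^R$. The two divisors are therefore equal, and we denote them by $D_\infty$.

\medskip\noindent
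\textbf{Step 4: factoring the intensities.}
Fix a two-dimensional block. Let $u,v$ be the rational functions on $\widetilde X$ given by the affine coordinates $u_k,v_k$ on $X$, and let $u',v'$ be those given by the same coordinates on $Y$. Since $uv=u'v'$,
\[
(\Div u+D_\infty)+(\Div v+D_\infty)=(\Div u'+D_\infty)+(\Div v'+D_\infty).
\]
Each term in parentheses is the pullback of a hyperplane section, so it is effective and non-zero. By (A3), the two terms on the left are prime divisors. Hence $\Div u'$ equals $\Div u$ or $\Div v$, and there is a constant $c\neq0$ with
\[
(u',v')=(cu,c^{-1}v)\qquad\text{or}\qquad(u',v')=(cv,c^{-1}u).
\]
At a generic real point $y\in Y$, the point $\psi(y)$ is real, so $v=\bar u$ and $v'=\bar u'$. This gives $|c|=1$. Thus $y^{(k)}=h_k\,\psi(y)^{(k)}$ for a rotation or reflection $h_k$ that does not depend on $y$.

On a one-dimensional block, the two coordinate functions have the same square, so they agree up to a constant sign. Altogether, $y=h\psi(y)$ for some $h\in H$, and $Y=hX$.
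\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumption $N\ge2M$ is equivalent to $R>M$. Choose $A$ as in Lemma~\ref{lem:generic}. Part (b) of the lemma gives the components and the degree of $A\cdot\M$.

Suppose that $\N$ fits $A\cdot\M$. Outside a set of dimension less than $M$, the set $\N$ is covered by its components and their negatives. So for each $i$ there is a component $Y_i$ of $\N$ such that $P((Y_i)_\R)\cap P((AX_i)_\R)$ has dimension $M$. The Zariski closure of $P(Y_i)$ is $P(AX_i)$, so the components $Y_i$ are distinct. Proposition~\ref{prop:rigid} gives
\[
\deg\N\ge\sum_i\deg Y_i\ge\sum_i\deg AX_i=\deg\M .
\]
If equality holds, then $\N$ has no other component, and $Y_i=h_iAX_i$ for some $h_i\in H$.

Since $P$ is finite on $AX_i$, the power spectrum of a generic signal on this component is not attained on the lower-dimensional part of $\N$. The rest of part 1 now follows from~\eqref{eq:unique}.

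For part 2, we have $R\ge M+2$. Suppose that $Y_i$ and $Y_j$ are adjacent. Then, for some sign $\epsilon$, the set
\[
\{(x,x')\in X_i\times X_j\mid h_iAx=\epsilon h_jAx'\}
\]
has dimension at least $M-1$. All of its points satisfy $P(Ax)=P(Ax')$. By Lemma~\ref{lem:generic}(a), those with $x'\ne\pm x$ form a set of dimension at most $M-2$. Hence there is a sign $\epsilon'$ such that $h_iAx=\epsilon\epsilon'h_jAx$ on a closed subset of $X_i\cap\epsilon'X_j$ of dimension at least $M-1$. This intersection has dimension at most $M-1$, so the subset contains one of its $(M-1)$-dimensional irreducible components. Lemma~\ref{lem:generic}(c) gives $h_i=\pm h_j$. Since $\N$ is linked, all the $h_i$ agree up to sign, and changing a sign does not change a component.
\end{proof}

\begin{remark}\label{rem:sharp}
The following examples explain the assumptions.
\begin{enumerate}
\item If $M<N<2M$, then $P$ is a submersion at a generic point of a generic $M$-dimensional subspace. Every sufficiently close subspace then reproduces a given finite set of generic power spectra.
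\item Let $M=2$ and $\M=\{(a^2,ab,b^2)\}$. Each coefficient $u_k$ is a product $\ell_1\ell_2$ of complex linear forms in $(a,b)$. Replacing it by $\ell_1\overline{\ell_2}$ gives a prior with the same degree and the same power spectra. For generic $A$ and $N\ge4$, this prior is not an $H$-translate of $A\cdot\M$.
\item Replacing one real Fourier coordinate by its absolute value preserves all power spectra, and a ReLU layer can do this. The resulting prior is folded wherever that coordinate changes sign. Some bound on the complexity of $\N$ is therefore needed, even among ReLU networks.
\end{enumerate}
\end{remark}

\subsection{Implications for generative and sparse models}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The sets $\im\Psi_\theta$ form a semi-algebraic family, and each has dimension at most $M$. By Lemma~\ref{lem:sample}, all but at most $p$ of the $x_j$ lie on pieces that $\im\Psi_\theta$ fits. Such a piece $X$ is fitted by the real points of some piece $Y$ of $\Psi_\theta$. Both have degree one, so $Y=hX$ by Proposition~\ref{prop:rigid}. This proves part 1.

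In part 2, the same lemma shows that every piece is fitted. Any two linear regions of $\Psi_\theta$ are joined by a chain of regions that share facets. If the rank is $M$ on every region, the images of these facets have dimension $M-1$. Hence $\im\Psi_\theta$ is linked, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Let $\M$ be the set of $M$-sparse vectors, which has degree $\binom WM$. The set $\N=A'\cdot\M$ fits $A\cdot\M$, so it has dimension $M$, and its degree is at most $\binom WM$. By Theorem~\ref{thm:main}, the degrees are equal. Thus the spans of $M$ columns of $A'$ are distinct and $M$-dimensional. In particular, $\N$ is linked. These spans are therefore exactly the spans of $M$ columns of $hA$, for one $h\in H$.

The rest is a standard argument in dictionary learning; compare~\cite{HS}. Every set of at most $2M$ columns of $hA$ is independent. So a combination of exactly $a\le M$ columns lies in exactly $\binom{W-a}{M-a}$ of the spans, and this number is strictly decreasing in $a$. A column of $A'$ is non-zero and lies in at least $\binom{W-1}{M-1}$ spans. It is therefore a multiple of a column of $hA$. No two columns of $A'$ are parallel, and the corollary follows.
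\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

Regard a tuple of signals as an $N\times n$ matrix, and apply $P$ to each column. Let $\D$ be the set of real matrices of rank at most $M$, which has dimension $M(N+n-M)$. Let $r=R-\nu=\dim H$ be the number of two-dimensional blocks, and put
\[
s=n-2M+1,\qquad f=n-M=M-1+s .
\]
Using $N=2r+\nu$, we find
\begin{equation}\label{eq:count}
Rn-(\dim\D-r)=(R-M)s-(M-1)(M-\nu)=rs-(M-\nu)f .
\end{equation}
This quantity is non-negative exactly when $n\ge n_*$. The difficulty is to show that this parameter count is always attained.

\begin{proposition}\label{prop:local}
If $n\ge n_*$, then at a generic point of $\D$ the differential of $P\colon\D\to\R^{R\times n}$ has a kernel of dimension $r$.
\end{proposition}

We first deduce the theorem. The use of one extra column to pass from finiteness to uniqueness is familiar from matrix completion~\cite{PBN}. Here it rests on Theorem~\ref{thm:main}.

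\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $n<n_*$, then by~\eqref{eq:count} the fiber of $P$ through a generic point of $\D$ has dimension greater than $r$. An equivalence class has dimension at most $r$, which proves part 1.

Now let $n\ge n_*$. Let $\D_+\subset\D$ be the set where all entries of $P$ are positive. All $H$-orbits in $\D_+$ have dimension $r$. Let $\D_0\subset\D_+$ be the open set of matrices of rank $M$ at which the kernel of the differential has dimension $r$. By Proposition~\ref{prop:local}, the set $\D_+\setminus\D_0$ has dimension less than $\dim\D$. It is $H$-invariant, so its image under $P$ has dimension less than $\dim\D-r$. The fibers of $P$ in $\D_0$ have dimension $r$, so $P(\bx)$ avoids this image for a generic $\bx$. The whole fiber through $\bx$ then lies in $\D_0$. By the constant rank theorem, it is a compact $r$-dimensional manifold. Each orbit in it is a union of connected components, so there are finitely many orbits. This proves part 2.

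Let $n>n_*$, and let $\LL$ be the span of the $x_j$. Apply the last paragraph to the first $n_*$ columns. It shows that the span of any solution has dimension $M$ and belongs to one of finitely many $H$-orbits of subspaces, which depend only on these columns. Now apply Theorem~\ref{thm:main} with $\M=\R^M$. If a subspace $\LL'$ in this list is not in the orbit of $\LL$, then $P(\LL')\cap P(\LL)$ has dimension less than $M$. A generic $x_{n_*+1}\in\LL$ therefore excludes all such $\LL'$. So every solution spans $h\LL$ for some $h\in H$, and $y_j=\pm hx_j$ by~\eqref{eq:unique}.

Finally, let $\mathcal O$ be the equivalence class of $\bx$, and suppose that no constant $C$ exists. Then there are $\by_i\in\D$ with
\[
\|P(\by_i)-P(\bx)\|<\dist(\by_i,\mathcal O)/i .
\]
The entries of $P(\by)$ sum to $\|\by\|^2$, so the $\by_i$ are bounded. All their limit points are solutions, and hence lie in $\mathcal O$. Replacing $\by_i$ by an equivalent tuple, we may assume that $\bx$ is a closest point of $\mathcal O$ to $\by_i$. A limit point of $(\by_i-\bx)/\|\by_i-\bx\|$ is then a unit tangent vector to $\D$ that is orthogonal to $\mathcal O$ and lies in the kernel of the differential. This contradicts $\bx\in\D_0$.
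\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

The complex matrices of rank $M$ form a smooth irreducible variety with Zariski dense real points. By semicontinuity, it suffices to find one complex matrix of rank $M$ at which the kernel has dimension $r$. Note that $n\ge n_*$ gives $s\ge1$ and $rs/f\ge M-\nu$.

\medskip\noindent
\textbf{The linear system.}
Use the coordinates~\eqref{eq:factor}. Denote the rows of the matrix by $u_k,v_k\in\C^n$, $1\le k\le r$, and $g_1,\dots,g_\nu\in\C^n$, and denote its row space by $\Lambda$. Products and quotients of rows are taken entrywise. We will choose $\Lambda$ so that it projects isomorphically onto the first $M$ coordinates, and we identify $\C^n/\Lambda$ with the space $\C^f$ of vectors supported on the last $f$ coordinates. The $g_i$ will have no zero entries.

For a tangent vector with rows $\dot u_k,\dot v_k,\dot g_i$, there is a linear map $\delta\colon\Lambda\to\C^f$ that sends each row to its derivative modulo $\Lambda$. The tangent vector lies in the kernel when $v_k\dot u_k+u_k\dot v_k=0$ and $\dot g_i=0$. In that case,
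\begin{equation}\label{eq:delta}
\delta(g_i)=0,\qquad v_k\,\delta(u_k)+u_k\,\delta(v_k)\in u_k\Lambda+v_k\Lambda .
\end{equation}
It is enough to choose $\Lambda$ and rows in it such that~\eqref{eq:delta} forces $\delta=0$, and such that $\dim(u_k\Lambda+v_k\Lambda)=2M-1$ for all $k$. Indeed, the first property implies that the rows span $\Lambda$ and that $\dot u_k,\dot v_k\in\Lambda$. The second then implies that $(\dot u_k,\dot v_k)$ is a multiple of $(u_k,-v_k)$.

\medskip\noindent
\textbf{Two degenerations.}
For $u,w\in\Lambda$, where $u$ has no zero entries, put
\[
E(u,w)=\big(\Lambda+(w/u)\Lambda\big)/\Lambda\ \subset\ \C^f .
\]
This space has dimension at most $M-1$, with equality exactly when $\dim(u\Lambda+w\Lambda)=2M-1$. Take $v_k=u_k+\varepsilon w_k$. The space $u_k\Lambda+v_k\Lambda=u_k\Lambda+w_k\Lambda$ does not depend on $\varepsilon\ne0$. As $\varepsilon\to0$, the system~\eqref{eq:delta} therefore converges to
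\begin{equation}\label{eq:delta2}
\delta(g_i)=0,\qquad\delta(u_k)\in E(u_k,w_k).
\end{equation}
Having only the zero solution is an open condition. So it suffices to arrange this for~\eqref{eq:delta2}, with all the spaces $E(u_k,w_k)$ of dimension $M-1$.

Let $u\in\Lambda$, and let $T\subset\{1,\dots,f\}$ have size $M-1$. Call $(u,T)$ \emph{attainable} if there is a sequence $(u^m,w^m)$ such that $u^m\to u$ and the spaces $E(u^m,w^m)$ have dimension $M-1$ and converge to the coordinate subspace $\C^T$. By openness again, we may replace the second condition in~\eqref{eq:delta2} by $\delta(u_k)\in\C^{T_k}$, for attainable pairs $(u_k,T_k)$.

The system now splits. The $j$th coordinate of $\delta$ is a linear form on $\Lambda$ that vanishes on $g_1,\dots,g_\nu$ and on every $u_k$ with $j\notin T_k$. Taking the $g_i$ general, we see that the proposition follows from the next lemma.

\begin{lemma}
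There are a space $\Lambda$ and attainable pairs $(u_1,T_1),\dots,(u_r,T_r)$ such that, for each $j$, the vectors $\{u_k\mid j\notin T_k\}$ span a space of dimension at least $M-\nu$.
\end{lemma}

\begin{proof}
\textbf{Case 1: $s\ge M-1$.}
Take $\Lambda$ general, so that all maximal minors of a basis matrix are non-zero. For each $T$ there is a vector $u_T\in\Lambda$, unique up to scale, whose zero set is exactly $T$. Let $w\in\Lambda$ have no zero entries. As $\varepsilon\to0$, the vector $\varepsilon w/(u_T+\varepsilon w)$ tends to the indicator vector of $T$. Since $\Lambda$ projects onto $\C^T$, the space $E(u_T+\varepsilon w,w)$ has dimension $M-1$ for small $\varepsilon\neq0$ and tends to $\C^T$. Thus $(u_T,T)$ is attainable.

Let $\rho=\min(r,f)$. For $1\le k\le\rho$, take the arc
\[
T_k=\lfloor kf/\rho\rfloor+\{1,\dots,M-1\}\ \subset\ \Z/f\Z
\]
and $u_k=u_{T_k}$. For $k>\rho$, repeat any of these pairs. The first $\rho$ arcs are distinct. An arc misses $j$ exactly when its starting point lies in a certain window of $s$ consecutive residues. So each $j$ is missed by at least $\lfloor\rho s/f\rfloor\ge M-\nu$ distinct arcs.

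It remains to show that any $m\le M$ distinct arcs give independent vectors $u_T$. We use the zero-pattern argument of~\cite{DSDY}. Since $f\ge2(M-1)$, arcs with a common point can be viewed as intervals on a line. Hence any $a\le M$ distinct arcs have at most $M-a$ common points. Form an $M\times n$ matrix whose first $m$ rows vanish on the given arcs and whose other entries are general. It has no $a\times b$ zero submatrix with $a+b>M$. By the Frobenius--K\"onig theorem, all its maximal minors are non-zero. In its row space, the vectors $u_T$ are the first $m$ rows, which are independent. The same therefore holds for a general $\Lambda$.

\medskip\noindent
\textbf{Case 2: $s<M-1$.}
Here $f>2s$. Divide $(0,s)$ into $f$ open intervals $I_1,\dots,I_f$ of equal length $s/f<1/2$. For $1\le i\le s$, let
\[
\Gamma_i=\{j\mid I_j\cap(i-1,i)\ne\emptyset\}.
\]
Each $\Gamma_i$ has at least three elements. Consecutive sets share at most one element, and non-consecutive sets are disjoint. For each $i$, take a cycle whose edges are labeled by $\Gamma_i$. Glue each cycle to the next along their common edge, or at a vertex if they have none. The result is a connected graph with $f$ edges and $f-s+1=M$ vertices, and the $s$ cycles form a basis of its cycle space.

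Index the first $M$ coordinates of $\C^n$ by the vertices and the last $f$ by the edges. Let
\[
\Lambda=\{y\in\C^n\mid y_j=y_a+y_b\text{ for every edge }j=\{a,b\}\}.
\]
The quotient map to $\C^f$ is $y\mapsto(y_j-y_a-y_b)_j$. Fix any $u\in\Lambda$ without zero entries. Let $w,y\in\Lambda$ have vertex values $\tau_au_a$ and $\eta_au_a$. The $j$th coordinate of $wy/u$ modulo $\Lambda$ is
\[
\frac{(\tau_au_a+\tau_bu_b)(\eta_au_a+\eta_bu_b)}{u_a+u_b}-\tau_a\eta_au_a-\tau_b\eta_bu_b=c_j(\tau_a-\tau_b)(\eta_a-\eta_b),
\]
where $c_j=-u_au_b/(u_a+u_b)\ne0$. Orient the edges and write $d\tau_j=\tau_a-\tau_b$. If the $\tau_a$ are distinct, then $E(u,w)$ has dimension $M-1$. It consists of the $\xi\in\C^f$ that satisfy the cycle equations
\begin{equation}\label{eq:cycle}
\sum_{j\in\Gamma_i}\pm\frac{\xi_j}{c_j\,d\tau_j}=0,\qquad i=1,\dots,s .
\end{equation}

For an irrational $t\in(0,1)$, let $j_i\in\Gamma_i$ be the edge whose interval contains $i-1+t$. These $s$ edges are distinct. Let $T(t)$ be the set of the other $M-1$ edges. We claim that $(u,T(t))$ is attainable.

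Suppose that $t>1/2$. Then $j_i\notin\Gamma_{i-1}$. The $i$th cycle has length at least three, so $j_i$ has an endpoint $a$ that lies on no earlier cycle. Choose distinct values of $\tau$ one cycle at a time. On the $i$th cycle, choose $\tau_a$ last, and take it so close to the value at the other endpoint of $j_i$ that
\[
|d\tau_{j_i}|\le\varepsilon|d\tau_j|\qquad\text{for all }j\in\Gamma_i\setminus\{j_i\}.
\]
As $\varepsilon\to0$, the equations~\eqref{eq:cycle} converge, after rescaling, to $\xi_{j_i}=0$. So $E(u,w)\to\C^{T(t)}$. If $t<1/2$, then $j_i\notin\Gamma_{i+1}$, and we treat the cycles in the reverse order. This proves the claim.

Finally, fix an irrational $\gamma\in(0,1)$, and put $t_k=(k-\gamma)/r$ and $T_k=T(t_k)$. Choose $u_1,\dots,u_r$ general in $\Lambda$. The points $i-1+t_k$ are all the points in $(0,s)$ of a progression with step $1/r$. Each $I_j$ contains at least $\lfloor rs/f\rfloor\ge M-\nu$ of them, and these have distinct indices $k$. For these indices $j\notin T_k$, and any $M-\nu$ of the $u_k$ are independent.
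\end{proof}

\subsection{A polynomial-time algorithm}

With more frequencies and more signals, the solution can be found by linear algebra.

\begin{proposition}\label{prop:alg}
In the setting of Theorem~\ref{thm:linear}, suppose that $N\ge M(M+1)$ and $n\ge\binom{M+3}{4}$. Then a tuple equivalent to $\bx$ can be computed from the exact values $b_j=P(x_j)$, using polynomially many arithmetic operations, comparisons and square roots.
\end{proposition}

\begin{proof}
Let $\LL$ be the span of the signals. On $\LL$, we have $P(x)=\lambda(x^2)$ for a linear map $\lambda\colon\Sym^2\LL\to\R^R$. Squares of linear forms span all quadratic forms, and $R\ge\dim\Sym^2\LL$. So $\lambda$ is injective for a generic $\LL$. We use it to identify $\Sym^2\LL$ with the span of the $b_j$.

Compute the quadratic forms $q$ on this span that vanish at all the $b_j$. For such a form, $q(x^2)$ is a quartic that vanishes at $\binom{M+3}{4}$ generic points, so it is zero. These forms are therefore exactly the combinations of $2\times2$ minors. They define the tensors of rank at most one, and the common kernel of their differentials at $b_j$ is $x_j\cdot\LL$.

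For $j\ge2$, compute the intersection of $x_1\cdot\LL$ and $x_j\cdot\LL$. It is the line spanned by the symmetric product $x_1\cdot x_j$. The points $c$ on this line for which $b_1+2c+b_j$ has rank one are $\pm x_1\cdot x_j$, and one square root finds them. Together with $c_1=b_1$, this gives vectors $c_j=\pm Bx_j$, where $B\colon x\mapsto x_1\cdot x$ is injective.

For each $k$, solve the linear equations $Q_k(c_j)=P_k(x_j)$ for a quadratic form $Q_k$ on the span of the $c_j$. The unique solution is $P_k\circ B^{-1}$. Factor it as $Q_k(c)=\|G_kc\|^2$, where $G_k$ is linear with values in $V_k$. The linear maps $G_kB$ and $x\mapsto x^{(k)}$ have the same norm at every point of $\LL$, so they differ by an element of $\OO(V_k)$. Hence $(G_1c_j,\dots,G_Rc_j)=\pm hx_j$ for one $h\in H$.
\end{proof}

\section{Multi-reference alignment with unknown priors}\label{sec:mra}

\subsection{Introduction}

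In multi-reference alignment, one observes noisy copies of a signal, each moved by a uniformly random element of a compact group. Suppose that the signal lies in a real representation $V=\bigoplus_\ell V_\ell^{\oplus S_\ell}$, where the $V_\ell$ are distinct, have dimension $d_\ell$, and remain irreducible over $\C$. A signal is then a tuple of $d_\ell\times S_\ell$ matrices $x^{(\ell)}$. By~\cite{BE,BDES2}, the second moment of the observations is equivalent to the tuple of Gram matrices
\[
m(x)=\big((x^{(\ell)})^Tx^{(\ell)}\big)_\ell ,
\]
which determines $x$ up to the group $H=\prod_\ell\OO(d_\ell)$. The power spectrum is the case of the dihedral group. We now suppose that $m(x)$ is given for many signals $x$ from an unknown prior.

\subsection{Main result}

Extend $m$ to $V\otimes\C$ as a polynomial map, and let $\kappa$ be the codimension of $m^{-1}(0)$.

\begin{theorem}\label{thm:mra}
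Suppose that $d_\ell=1$ for some $\ell$. Suppose also that for each $\ell$, either $S_\ell>d_\ell$, or $S_\ell=1$ and $d_\ell\le2$. Then Theorem~\ref{thm:main} and Lemma~\ref{lem:sample} hold with $V$ in place of $\R^N$ and $m$ in place of $P$. The conditions $N\ge2M$ and $N\ge2M+2$ are replaced by $\kappa\ge M+1$ and $\kappa\ge M+2$.
\end{theorem}

\begin{proof}
Let $x[1]$ be an entry of a block with $d_\ell=1$, so that $x[1]^2$ is an entry of $m(x)$. Keep (A3) for the blocks with $S_\ell=1$ and $d_\ell=2$. For the blocks with $S_\ell>d_\ell$, require instead:
\begin{enumerate}
\item[(A3$'$)] On the normalization of $\overline X$, the matrix of linear forms $x^{(\ell)}$ has rank $d_\ell$ outside a closed set of codimension at least two.
\end{enumerate}
The proofs of Lemma~\ref{lem:generic}(a), (A1) and (A2) use only that $P$ is quadratic and that $P^{-1}(0)$ has codimension $R$. They apply with $\kappa$ in place of $R$.

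For (A3$'$), fix a point of the normalization of $\overline{X_i}$ that is not over the origin. The matrices $A$ for which the block loses rank at this point have codimension $S_\ell-d_\ell+1\ge2$. There are finitely many points over the origin, so (A3$'$) holds for a general $A$. Lemma~\ref{lem:generic}(c) also holds, since a general $A$ sends a given non-zero point of $F$ to a signal whose block has rank $d_\ell$.

In Proposition~\ref{prop:rigid}, only Step 4 changes, and only for the blocks with $S_\ell>d_\ell$. Let $U$ and $U'$ be this block on $X$ and on $Y$. By Step 3, both are matrices of sections of the line bundle $\mathcal O(D_\infty)$ on $\widetilde X$, and $U^TU=U'^TU'$. Near a point where $U$ has rank $d_\ell$, choose an invertible submatrix $U_I$ of columns, and put $g=U'_IU_I^{-1}$. The identity $U_I^TU_I=U_I'^TU_I'$ gives $g^Tg=\mathrm{Id}$. The identity $U_I^TU=U_I'^TU'$ then gives $U'=gU$.

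This equation determines $g$, so the local definitions agree. By (A3$'$), $g$ is regular outside a set of codimension two, and so it is constant by Fact~\ref{f:normal}. Evaluating at a generic real point shows that $g\in\OO(d_\ell)$. The remaining arguments are unchanged.
\end{proof}

\subsection{Example: Cryo-EM}

A standard model for a molecular structure consists of $S$ radial shells, each carrying a function on the sphere with band limit $L$. This is the representation of $\SO(3)$ with $d_\ell=2\ell+1$ and $S_\ell=S$ for $0\le\ell\le L$, and its dimension is $N=S(L+1)^2$. When the viewing directions are uniform, the second moment of the projection images determines $m(x)$~\cite{Kam,BE}.

\begin{corollary}
Let $S\ge2L+2$ and
\[
3\le M\le\tfrac16(L+1)(L+2)(3S-L)-2 .
\]
Then both parts of Theorem~\ref{thm:main} hold for the cryo-EM second moments of the individual structures in a generic linear image of an $M$-dimensional semi-algebraic set, with $H=\prod_{\ell}\OO(2\ell+1)$. This range includes $3\le M\le5N/12-2$.
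\end{corollary}

\begin{proof}
A complex $(2\ell+1)\times S$ matrix has zero Gram matrix exactly when its columns lie in a maximal isotropic subspace. These subspaces have dimension $\ell$ and form a family of dimension $\ell(\ell+1)/2$. Therefore
\[
\kappa=\sum_{\ell=0}^L\Big((\ell+1)S-\frac{\ell(\ell+1)}2\Big)=\frac{(L+1)(L+2)(3S-L)}6 .
\]
Since $L<S/2$, we have $\kappa>5N/12$. Now apply Theorem~\ref{thm:mra}.
\end{proof}

\section{Future work}\label{sec:future}

\subsection{Sample size, noise and algorithms}

For nonlinear priors, our results concern exact data, and Lemma~\ref{lem:sample} asks for $p+1$ power spectra per component. Theorem~\ref{thm:linear} suggests that far fewer should suffice. It would also be valuable to estimate the constant $C$ in that theorem, and to find an efficient algorithm when $N$ and $n$ are both proportional to $M$.

\subsection{Other models of genericity and observation}

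We have used generic linear maps throughout. The case of generic rotations, which was treated in~\cite{BDES1} for known priors, remains open. In cryo-EM, we assumed that each structure has its own second moment, as happens when images are collected separately for each state. When every image comes from a different conformation, only averaged moments are available, and our theorem does not apply.

\appendix

\section{Background on algebraic geometry}\label{app}

We use the following standard facts. All varieties are over $\C$.

\begin{enumerate}
\item\label{f:real} \textbf{Dimension}~\cite[Sections 2.8 and 9.3]{BCR}. The dimension of a semi-algebraic set equals the complex dimension of its Zariski closure, and the set meets each irreducible component of the closure in a Zariski dense subset. For a semi-algebraic map, the points whose fiber has a given dimension $d$ form a semi-algebraic set $B$, and the preimage of $B$ has dimension $\dim B+d$.

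\item\label{f:finite} \textbf{Finite maps}~\cite{Shaf}. Forms of degree $d\ge1$ without a common zero on an irreducible projective variety $X$ of dimension $M$ define a finite morphism on $X$. A general $M$-tuple of their linear combinations vanishes at exactly $d^M\deg X$ points of $X$, and these lie in any prescribed dense open subset. A generically injective morphism from an irreducible variety is birational onto its image.

\item\label{f:bertini} \textbf{Bertini's theorem}~\cite[Th\'eor\`eme 6.3]{Jou}. If $X$ is irreducible and a morphism $X\to\PP^m$ has an image of dimension at least two, then the preimage of a general hyperplane is reduced and irreducible.

\item\label{f:bezout} \textbf{B\'ezout's inequality}~\cite[Example 12.3.1]{Fulton}. For equidimensional subvarieties of a projective space, the sum of the degrees of the irreducible components of their intersection is at most the product of their degrees. The intersection need not have the expected dimension.

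\item\label{f:normal} \textbf{Normalization}~\cite{Shaf}. An irreducible projective variety is the image of a normal projective variety under a finite birational morphism. If two normal varieties are finite and surjective over a variety $Z$, then a birational map between them over $Z$ is an isomorphism, since both are the normalization of $Z$ in the same function field. On a normal projective variety, a rational function that is regular outside a set of codimension at least two is constant. In particular, two rational functions with the same divisor are proportional.
\end{enumerate}

\end{document}
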